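# Higher-Order Ambiguity and the Common-Prior Assumption

Claude

*Autonomous unpublished manuscript*

## Abstract

Ambiguous language allows players with a common prior to disagree. Halpern and Kets showed that it cannot account for every difference in beliefs, provided that the players understand one another's interpretations. We drop this proviso, and let the meaning of a statement depend on an arbitrary chain of players (what $i$ thinks that $j$ thinks that $k$ means). Only the prior and the information partitions remain shared. We show that an agreement theorem survives. Suppose that two players each hold one of finitely many opinions, and that their forecasts of each other's opinions are commonly believed and form an irreducible Markov chain. Then they must agree on how informative each player's opinion is about the other's. For finite irreducible two-player structures, this condition exactly characterizes the beliefs that a common prior and ambiguity can explain, and it can be checked in polynomial time. With three or more players, the same question is undecidable. If the number of players is not fixed, it is undecidable even for binary signals and priors with full support.

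## 1 Introduction

People who disagree may have started with different beliefs, or they may be using words differently. Halpern and Kets (2012) introduced a logic for comparing these two explanations, in which each player has her own interpretation of the primitive propositions. They showed that Aumann's (1976) agreement theorem fails in this logic. They also exhibited beliefs that heterogeneous priors can produce, but a common prior with ambiguity cannot. Ambiguity thus appears to be the more disciplined explanation.

This separation is proved for the *innermost-scope* semantics, where everyone understands how everyone else interprets a statement. But misunderstanding need not stop at the first level. Suppose that a central bank promises to keep rates low "for some time". One trader may take this to mean a year, think that a second trader takes it to mean a quarter, and be wrong about how the second trader thinks she understands it. Halpern and Kets mention mixed cases of this kind, but do not model them. These cases matter: the separating example can be explained as soon as two players may differ about what a third means (Example 2.4). One might suspect that, with enough misunderstanding, a common prior can produce any beliefs at all.

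To settle this, we attach a separate interpretation to every finite chain of players, and assume no relation among these interpretations. The prior and the information partitions are the same for all chains. We call a finite structure *explainable* if some structure of this kind validates exactly the same formulas. We focus on *irreducible* structures, where, roughly, every type can be reached from every other by following beliefs. We obtain three results.

First, the suspicion is false. Two players can agree to disagree about any primitive proposition, but not about how well their opinions predict each other. For example, it cannot be commonly believed that each holds one of two opinions, that the first gives probability .9 to their opinions coinciding, and that the second gives it probability .8. In general, commonly believed forecasts that form a finite irreducible chain must be equivalent in the sense of Blackwell (1953) (Corollary 3.3).

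Second, for two players this is the only restriction. It characterizes the explainable finite irreducible structures, gives a polynomial-time test, and shows that finite explanations suffice (Corollary 3.4).

Third, for three players no effective characterization exists. Explainability of finite irreducible structures is undecidable for every fixed $n\ge 3$, and so is validity in the logic under a common prior (Theorem 4.4). For a family of structures with binary signals, full-support priors, and unboundedly many players, we identify the obstruction exactly: it is the contractibility of certain loops in a simplicial complex (Theorem 4.2).

The closest earlier work is that of Halpern and Kets (2012, 2014, 2015), where interpretations depend on a single player. Crescenzi (2022) applies their logic to correlated equilibrium. Indexing by chains of agents is an old idea in the logic of contexts (Giunchiglia and Serafini 1994), and has been used for awareness (Kubono 2024). Blume and Board (2013) study higher-order uncertainty about language in communication games. To our knowledge, the content of the common-prior assumption under chain-dependent interpretations has not been studied.

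Without ambiguity, common priors are characterized by the absence of agreeable bets (Morris 1994; Samet 1998b; Feinberg 2000), and their logic is axiomatized by Halpern (2002). For a finite structure, their existence is a linear programming problem. We borrow from Samet (1998a) the use of stationary distributions of belief chains. Biesel et al. (2025) find a cohomological obstruction to ordinary common priors, which concerns the overlaps of the agents' supports. Ours involves the fundamental group, and arises with identical supports. Finally, Li (2023) and Kühne and Yashfe (2022) encode word problems by random variables to prove that conditional-independence implication is undecidable. Our encoding is different, since all our constraints are linear in the prior.

Section 2 defines the semantics and reduces explainability to a question about random variables. Section 3 treats two players, and Section 4 treats three or more. Section 5 discusses what remains open.

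## 2 Syntax and Semantics

### 2.1 Syntax

Let $N=\{1,\dots,n\}$ be the set of players, with $n\ge2$. We use the language of Halpern and Kets, which goes back to Fagin and Halpern (1994). Formulas are built from primitive propositions using negation, conjunction, the operators $CB_G$ for nonempty $G\subseteq N$, and *$j$-probability formulas*
$$a_1\,pr_j(\varphi_1)+\dots+a_k\,pr_j(\varphi_k)\ge b$$
with rational coefficients. We write $B_j\varphi$ for $pr_j(\varphi)=1$, and $EB_G\varphi$ for $\bigwedge_{j\in G}B_j\varphi$. A *$j$-formula* is a Boolean combination of $j$-probability formulas.

### 2.2 Structures with viewpoints

A *viewpoint* is a nonempty finite sequence of players in which adjacent entries differ. Let $\ell(w)$ be the last entry of $w$. Let $w\cdot j$ be $w$ if $\ell(w)=j$, and $wj$ otherwise.

A *structure* consists of a measurable space $(\Omega,\mathcal F)$ and the following:

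- for each player $i$, a partition $\Pi_i$ of $\Omega$ into measurable cells;
- for each $i$ and $\omega$, a probability $\mu_{i,\omega}$ that is concentrated on the cell $\Pi_i(\omega)$, depends only on that cell, and is measurable in $\omega$;
- for each viewpoint $w$, an interpretation $\pi_w$, which assigns a measurable set to each primitive proposition.

Intuitively, $\pi_{ijk}$ is the interpretation that $i$ thinks $j$ attributes to $k$. We define the set $[\![\varphi]\!]_w$ of states where $\varphi$ is true from viewpoint $w$ by induction. Primitive propositions are interpreted by $\pi_w$, and the Boolean connectives as usual. The probability formula above is true at $\omega$ from $w$ iff
$$a_1\,\mu_{j,\omega}([\![\varphi_1]\!]_{w\cdot j})+\dots+a_k\,\mu_{j,\omega}([\![\varphi_k]\!]_{w\cdot j})\ge b .$$
Finally, $[\![CB_G\varphi]\!]_w=\bigcap_{m\ge1}[\![EB_G^m\varphi]\!]_w$.

If $\pi_w$ depends only on the last entry of $w$, we recover innermost scope. If it depends only on the first entry, we recover Halpern and Kets's outermost scope. If it does not depend on $w$, we have a *common-interpretation* structure.

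Let $\mathcal F_i$ be the $\sigma$-algebra of measurable unions of cells of $\Pi_i$. A $j$-formula has the same extension from $w$ and from $w\cdot j$, and this extension is in $\mathcal F_j$.

A probability $\nu$ is a *common prior* if $\nu(E)=\int\mu_{i,\omega}(E)\,d\nu(\omega)$ for all $i$ and $E$. Then $\mu_{i,\omega}$ is a version of $\nu(\cdot\mid\mathcal F_i)$. (For countable partitions, this is conditioning on the cell. The integral form also covers uncountable partitions.) We disregard $\nu$-null sets throughout. Thus, $\varphi$ is *valid* in a structure with common prior $\nu$ if $\nu([\![\varphi]\!]_w)=1$ for every $w$. It is *satisfiable with a common prior* if $\nu([\![\varphi]\!]_w)>0$ for some such structure and some $w$.

### 2.3 Explaining beliefs by ambiguity

The beliefs to be explained are given by a *target*: a finite common-interpretation structure, over finitely many primitive propositions, with rational probabilities. A target need not have a common prior. A formula is valid in it if it is true at every state.

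**Definition 2.1.** A target $M$ is *explainable* if there is a structure with a common prior in which exactly the same formulas are valid as in $M$.

We call the cells of player $i$ in a target her *types*, and write $\mu_a$ for the belief of type $a$. A target is *irreducible* if

- each state $s$ has $\mu_{i,s}(s)>0$ for some $i$; and
- the directed graph on types, with an arrow from $a$ to another player's type $b$ when $\mu_a(b)>0$, is strongly connected.

A target has *full support* if each player gives positive probability to every state in her cell. Such a target is a disjoint union of irreducible ones, which we call its components.

A target is *reduced* if each type is the extension of some formula. We can always arrange this. Merge types of the same player that give the same probability to every formula, and average their beliefs. By induction, no formula changes its extension. Distinct merged types are separated by probability formulas, and irreducibility and full support are preserved.

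The merging can be done in polynomial time. Partition the states by their truth assignments, and split blocks until $\mu_{i,s}(C)$ is constant in $s$ on each block, for every player $i$ and block $C$. The final blocks are definable, and the extension of every formula is a union of them. So we merge the types that agree on all blocks.

### 2.4 Realizations

Let $G\subseteq N$ contain player 1 and at least one other player. A *table* for $G$ consists of a finite set $T_i$ for each $i\in G$ and, for each $a\in T_i$, a rational probability distribution $p_a$ on $\prod_{j\in G\setminus\{i\}}T_j$. Given an $i$-formula $\chi_a$ for each $i\in G$ and $a\in T_i$, the *description* of the table is the formula $\delta$ saying that, for each $i\in G$,

- exactly one $\chi_a$ with $a\in T_i$ holds; and
- $\chi_a\Rightarrow pr_i\big(\bigwedge_{j\in G\setminus\{i\}}\chi_{b_j}\big)=p_a(b)$, for all $a\in T_i$ and all profiles $b$.

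A *realization* of the table consists of a probability space with measure $\nu$, $\sigma$-algebras $\mathcal F_i$ for $i\in G$, and a random variable $t_w$ for each viewpoint $w$ over $G$ that begins with 1. We call $t_w$ the *label* of $w$. If $\ell(w)=i$, we require that $t_w$ take values in $T_i$, be $\mathcal F_i$-measurable, and satisfy
$$\nu\big(t_{wj}=b_j\text{ for all }j\in G\setminus\{i\}\ \big|\ \mathcal F_i\big)=p_{t_w}(b)\quad\text{for all }b. \tag{1}$$
The force of (1) is that we condition on all of $i$'s information. This includes the labels of all other viewpoints ending in $i$.

Let $\mathcal T=\prod_wT_{\ell(w)}$. A probability $\kappa$ on this compact space is the law of a realization iff
$$\int h\cdot\big(\mathbf 1[t_{wj}=b_j\text{ for all }j]-p_{t_w}(b)\big)\,d\kappa=0 \tag{2}$$
for all $w$ and $b$, and every indicator $h$ that depends on finitely many labels of viewpoints ending in $\ell(w)$. (For the "if" direction, let $\mathcal F_i$ be generated by the labels of viewpoints ending in $i$.)

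**Lemma 2.2.**

(a) *A table has a realization iff each finite subset of the equations (2) is satisfied by some probability. Hence the set of tables with no realization is recursively enumerable.*

(b) *If $\delta$ is a description of a table and $CB_G\delta$ is satisfiable with a common prior, then the table has a realization.*

**Proof.** The integrands in (2) are continuous, and the probabilities on $\mathcal T$ form a weakly compact set. This gives the equivalence in (a). Each finite subset of (2) is a rational linear program, which gives the rest of (a).

For (b), fix a structure with common prior $\nu$ that witnesses satisfiability. For each viewpoint $w$ with $i=\ell(w)\in G$, let
$$C_w=[\![B_i(\delta\wedge CB_G\delta)]\!]_w\in\mathcal F_i .$$
Let $t_w$ be the first $a\in T_i$ for which $\chi_a$ is true from $w$, or a default value if there is none. On $C_w$, player $i$ gives $\delta$ probability 1. Moreover, $[\![\chi_b]\!]_w=[\![\chi_b]\!]_{wj}$ for $b\in T_j$. So (1) holds on $C_w$.

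By countable additivity, $[\![CB_G\delta]\!]_w\subseteq C_{w\cdot j}$ for every viewpoint $w$ and every $j\in G$. Also, $C_w\subseteq[\![CB_G\delta]\!]_w$ almost surely, since an event almost surely occurs when its conditional probability is 1. Thus $c=\sup_w\nu(C_w)$ is positive, and the sets $C_w$ increase as $w$ is extended by players in $G$.

Given $0<\epsilon<c$, choose $v$ with $\nu(C_v)>c-\epsilon$. We may assume that $\ell(v)=1$. Use $t_{vw'}$ as the label of the viewpoint $1w'$. An integrand of (2) for this viewpoint is bounded by 1 in absolute value, and has integral 0 over $C_{vw'}$. Since $\nu(C_{vw'}\setminus C_v)<\epsilon$, the law of the labels under $\nu(\cdot\mid C_v)$ satisfies every equation (2) to within $\epsilon/(c-\epsilon)$. A weak limit point as $\epsilon\to0$ satisfies them exactly. ∎

A reduced target $M$ has a table for $N$, whose elements are the types, with $p_a(b)=\mu_a(\bigcap_jb_j)$. If $\varphi_a$ defines the type $a$ of player $i$, then so does $\chi_a=B_i\varphi_a$. The resulting description $\delta_M$ is valid in $M$.

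**Proposition 2.3.** *For a reduced irreducible target $M$, the following are equivalent:*

(a) *$M$ is explainable;*

(b) *$CB_N\delta_M$ is satisfiable with a common prior;*

(c) *the table of $M$ has a realization.*

*A realization on a finite probability space gives a finite explanation.*

**Proof.** Since $CB_N\delta_M$ is valid in $M$, (a) implies (b). By Lemma 2.2, (b) implies (c).

Assume (c). For viewpoints $w$ that do not begin with 1, put $t_w=t_{1w}$. Then (1) holds for all viewpoints. For each player $i$ and each profile $\mathbf b=(b_1,\dots,b_n)$ of types with $\mu_{b_i}(\bigcap_jb_j)>0$, draw a state $\theta_{i,\mathbf b}$ of $M$ from $\mu_{b_i}(\cdot\mid\bigcap_jb_j)$, independently of the labels.

We build a structure $M'$ whose states list the labels and these finitely many draws. The prior $\nu$ is their joint law. Player $i$ observes the labels of the viewpoints ending in $i$. Her beliefs are a regular conditional distribution of the remaining coordinates, which exists because the space is a product of compact metric spaces.

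For $w$ ending in $i$, let $s_w=\theta_{i,\mathbf b}$, where $b_j=t_{w\cdot j}$. This is defined almost surely. Let $\pi_w$ give each primitive proposition its truth value at $s_w$ in $M$. By (1),
$$\nu(s_w=s\mid\mathcal F_i)=\mu_{t_w}(s),\qquad\text{and}\qquad s_w\in t_{w\cdot j}\text{ for all }j. \tag{3}$$

We claim that, for every $\varphi$ and $w$, almost surely $\varphi$ is true from $w$ in $M'$ iff it is true at $s_w$ in $M$. We use induction on $\varphi$. By (3) and the induction hypothesis, player $j$ almost surely gives $[\![\varphi]\!]_{w\cdot j}$ the probability that type $t_{w\cdot j}$ gives $\varphi$ in $M$. That type is $j$'s type at $s_w$. This handles probability formulas, and hence each $EB_G^m\varphi$ and their countable conjunction. The other cases are immediate.

By (1) and irreducibility, every type is the value of some $t_w$ with positive probability. By (3), every state of $M$ is then the value of some $s_w$ with positive probability. So $M$ and $M'$ validate the same formulas. If the realization is finite, we restrict $M'$ to the finite support of $\nu$. ∎

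**Example 2.4.** In the separating example of Halpern and Kets (2012), player 1 knows whether a proposition is true. Players 2 and 3 have no information, and give it probabilities $2/3$ and $3/4$. Now let player 1 observe two coins with these biases. Label viewpoints ending in $21$ by the first coin, and all other viewpoints ending in $1$ by the second. Players 2 and 3 have only one type each. Then (1) holds, so the example is explainable. Players 2 and 3 simply differ about what player 1 means.

## 3 Agreeing to disagree revisited

Consider a table for $\{1,2\}$. It defines a Markov chain on the disjoint union of $T_1$ and $T_2$, which moves from $a$ according to $p_a$. Assume that this chain is irreducible. Then there are unique probabilities $\alpha$ on $T_1$ and $\beta$ on $T_2$ such that
$$\lambda_1(a,b)=\alpha(a)p_a(b)\qquad\text{and}\qquad\lambda_2(a,b)=\beta(b)p_b(a)$$
both have marginals $\alpha$ and $\beta$. These marginals are strictly positive. We think of $\lambda_i$ as player $i$'s view of the joint distribution of the two opinions.

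We say that $\lambda_1$ and $\lambda_2$ *match* if

- the posteriors $\lambda_1(\cdot\mid a)$ and $\lambda_2(\cdot\mid a)$ have the same distribution when $a$ is drawn from $\alpha$; and
- the posteriors $\lambda_1(\cdot\mid b)$ and $\lambda_2(\cdot\mid b)$ have the same distribution when $b$ is drawn from $\beta$.

That is, each player's opinion, viewed as an experiment about the other's, is Blackwell equivalent under the two views. In particular, the two views give the same mutual information between the opinions.

**Example 3.1.** Suppose that each player either believes a proposition or believes its negation. Player 1 always gives probability $r$ to their opinions coinciding, and player 2 always gives it probability $r'$, where $0<r,r'<1$. Then $\alpha$ and $\beta$ are uniform, and the views match iff $r'=r$ or $r'=1-r$. The second case can arise because one player may think that the other has interchanged the meanings of the proposition and its negation. As we now show, no misunderstanding can produce any other pair of values.

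**Theorem 3.2.** *An irreducible table for $\{1,2\}$ has a realization iff $\lambda_1$ and $\lambda_2$ match. In that case, it has a realization on a finite probability space.*

**Proof.** Put $g_i(a,b)=\lambda_i(a,b)/(\alpha(a)\beta(b))$. Matching says that the rows of $g_1$ and $g_2$ have the same distribution under $\alpha$, and that their columns have the same distribution under $\beta$. Write $t_0,t_1,t_2,\dots$ for the labels of the viewpoints $1,12,121,\dots$.

Suppose that there is a realization. Average the laws of $(t_{2k},t_{2k+1},t_{2k+2},t_{2k+3})$ over $0\le k<m$, and take a limit point as $m\to\infty$. Let $(a,b,a',b')$ have the limiting law. Then $(a,b)$ and $(a',b')$ have the same law. Moreover, (1) implies the following two facts, which are linear conditions and so pass to the limit:

- given $(a,a')$, the law of $b$ is $p_a$;
- given $(b,b')$, the law of $a'$ is $p_b$.

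The law of $a$ is therefore stationary for two steps of the chain, so it is $\alpha$. It follows that $(a,b)$ and $(a',b')$ have law $\lambda_1$, and that $(a',b)$ has law $\lambda_2$. Computing the law of $b$ given $a'$, and that of $a'$ given $b'$, we get
$$g_2(a',\cdot)=\mathbb E[g_1(a,\cdot)\mid a'],\qquad g_1(\cdot,b')=\mathbb E[g_2(\cdot,b)\mid b'].$$
Let $I_i=\sum_{x,y}\alpha(x)\beta(y)g_i(x,y)^2$. Since conditional expectation is an orthogonal projection,
$$\mathbb E\,\|g_1(a,\cdot)-g_2(a',\cdot)\|^2_{L^2(\beta)}=I_1-I_2,$$
$$\mathbb E\,\|g_2(\cdot,b)-g_1(\cdot,b')\|^2_{L^2(\alpha)}=I_2-I_1.$$
Both left-hand sides are nonnegative, so both are 0. Thus the rows have the same distribution, as do the columns.

Conversely, suppose that the views match. Then $g_1$ and $g_2$ have the same set of rows, so two columns are equal in $g_1$ iff they are equal in $g_2$. The same holds with rows and columns interchanged. Group the elements of $T_1$ with equal rows into classes, and likewise the elements of $T_2$ with equal columns. Both $g_1$ and $g_2$ are functions of the classes. By matching, there are permutations $\sigma$ and $\tau$ of the two sets of classes, preserving $\alpha$ and $\beta$ respectively, such that
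$$g_2(\sigma x,y)=g_1(x,y),\qquad g_1(x,\tau y)=g_2(x,y).$$
In particular, $g_1(\sigma x,\tau y)=g_1(x,y)$.

Draw a pair of classes $(X,Y)$ from $\lambda_1$. Independently, draw an element $u(x)$ from $\alpha(\cdot\mid x)$ for each class $x$ of $T_1$, and an element $v(y)$ from $\beta(\cdot\mid y)$ for each class $y$ of $T_2$. Player 1 observes $(X,u)$, and player 2 observes $(Y,v)$. Set
$$t_{2k}=u(\sigma^kX),\qquad t_{2k+1}=v(\tau^kY).$$
For $b$ in class $y$ and $a$ in class $x$, we have
$$\nu(t_{2k+1}=b\mid X,u)=\beta(b)\,g_1(X,\tau^{-k}y)=\beta(b)\,g_1(\sigma^kX,y)=p_{t_{2k}}(b),$$
$$\nu(t_{2k+2}=a\mid Y,v)=\alpha(a)\,g_1(\sigma^{-k-1}x,Y)=\alpha(a)\,g_2(x,\tau^kY)=p_{t_{2k+1}}(a).$$
These are the equations (1). ∎

Together with Lemma 2.2(b), this gives the agreement theorem. It holds for arbitrary state spaces and interpretations, however many other players there are.

**Corollary 3.3.** *Let $\delta$ be a description of an irreducible table for $\{1,2\}$. If $CB_{\{1,2\}}\delta$ is satisfiable with a common prior, then $\lambda_1$ and $\lambda_2$ match.*

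**Corollary 3.4.** *A reduced irreducible two-player target is explainable iff its views $\lambda_1$ and $\lambda_2$ match. A reduced two-player target with full support is explainable iff the views match in each component. For two-player targets that are irreducible or have full support, explainability is decidable in polynomial time, and every explainable target has a finite explanation.*

**Proof.** The first claim follows from Proposition 2.3 and Theorem 3.2. Now let $C$ be a component of a full-support target, and let $\delta_C$ describe its table. The formula $\neg CB_N\delta_C$ is false on $C$, so it is not valid in any explanation. By Corollary 3.3, the views in $C$ match. Conversely, a disjoint union of explanations of the components, each with positive prior weight, explains the target.

For the algorithm, we reduce the target, solve a linear system for $\alpha$ and $\beta$ in each component, and compare the weighted lists of rows and of columns. ∎

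The proof of Theorem 3.2 also shows when higher-order ambiguity helps two players. The pair $(\sigma,\tau)$ is a symmetry of $\lambda_1$ on classes. If there is no nontrivial symmetry, then $\lambda_1=\lambda_2$, and the explanation that we constructed uses innermost scope. With three players, the situation is very different.

## 4 Three players or more

### 4.1 Signs on a graph

A *sign* is a random variable with values $\pm1$. The *correlation* of signs $X$ and $Y$ is $\mathbb E[XY]$. We write $E_i$ for conditional expectation given $\mathcal F_i$. The next lemma lets us prove that signs attached to different viewpoints are equal, although the language cannot express this.

**Lemma 4.1.** *Let $X,X',Y$ be signs, with $X$ and $X'$ measurable with respect to $\mathcal F_i$, and let $\rho>0$. If $E_iY=\rho X$ and $\mathbb E[X'Y]=\rho$, then $X'=X$.*

**Proof.** We have $\rho=\mathbb E[X'E_iY]=\rho\,\mathbb E[X'X]$. ∎

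We also need a supply of priors. Let $H$ be a countable graph with positive edge weights $c_{xy}$ that sum to at most 1 at each vertex. Put an independent fair sign on each edge. Each vertex $x$, independently, copies the sign of the edge $xy$ with probability $c_{xy}$, and with the remaining probability tosses a fair coin of its own. Call the result $\xi_x$, and let $\nu_H$ be the law of these signs. Put $\rho_{xy}=c_{xy}^2$ for edges, and $\rho_{xy}=0$ otherwise.

Suppose that the vertices are colored by players, with adjacent vertices colored differently. Let $\mathcal F_i$ be generated by the signs of color $i$. We use three properties.

**S1.** The joint law of a set of signs depends only on the weighted subgraph that their vertices induce. The signs of one color are independent and fair.

**S2.** Let $D$ be a finite set with no vertex of color $i$. Let $D_i$ be a set of vertices of color $i$ that contains every neighbor of $D$ of that color. Then the law of the signs on $D$ given $\mathcal F_i$ is their law given the signs on $D_i$.

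**S3.** Distinct vertices $x$ and $y$ have correlation $\rho_{xy}$. If $x$ is not of color $i$, then $E_i\xi_x=\sum_y\rho_{xy}\xi_y$, where $y$ ranges over the vertices of color $i$.

For S1, note that an edge with only one endpoint in a set acts as a private coin of that endpoint. For S2, the vertices of color $i$ outside $D_i$ share no edge with $D\cup D_i$, so their signs are independent of the signs there. For S3, condition on the choice made by $x$. If $y$ has color $i$, then the sign of the edge $xy$ has conditional expectation $c_{xy}\xi_y$ given $\mathcal F_i$.

### 4.2 A topological obstruction

Let $K$ be a connected simplicial complex of dimension at most 2 with vertex set $N$. An *empty triangle* is a triple of pairwise adjacent vertices that does not span a face. Fix a rational $\epsilon$ with $0<\epsilon\le1/n$, and put $\rho=\epsilon^2$. Let $H_i$ be the graph on $N$ whose edges are the edges $ij$ of $K$, together with the edges $jk$ for which $ijk$ is a face. Give every edge weight $\epsilon$.

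The target $M_K$ has state space $\{\pm1\}^N$, with one primitive proposition for each coordinate. Player $i$ observes coordinate $i$ and has prior $\nu_{H_i}$. This target is reduced and irreducible, and has full support. The priors tend to the uniform distribution as $\epsilon\to0$, and any two players agree on the joint law of their own two signals.

**Theorem 4.2.** *$M_K$ is explainable iff no empty triangle of $K$ is null-homotopic in $K$.*

**Proof.** We use Proposition 2.3. Suppose that there is a realization. Its labels are signs $X_w$. Let $w$ end in $i$, and let $ij$ be an edge of $K$. By (1) and S3, we have $E_iX_{wj}=\rho X_w$ and $E_jX_{wji}=\rho X_{wj}$. Lemma 4.1 gives $X_{wji}=X_w$, and hence
$$X_{wj}=\rho^{-1}E_jX_w. \tag{4}$$

Now let $i,j,k$ be pairwise adjacent. Since $\nu_{H_i}$ is invariant under reversing all signs, the expectation of $\xi_j\xi_k$ given $\xi_i$ does not depend on $\xi_i$. So $\mathbb E[X_{wj}X_{wk}]$ is $\rho$ if $ijk$ is a face, and 0 otherwise. On the other hand, (4) gives
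$$\mathbb E[X_{wj}X_{wk}]=\mathbb E[(E_kX_{wj})X_{wk}]=\rho\,\mathbb E[X_{wjk}X_{wk}].$$
Thus $X_{wjk}=X_{wk}$ iff $ijk$ is a face.

Two edge paths with the same endpoints are homotopic iff they are related by the moves $iji\leftrightarrow i$ and $ijk\leftrightarrow ik$, the latter for faces $ijk$ (Spanier 1966, Section 3.6). By (4), equality of labels is preserved when two viewpoints are extended along the same edge. So extending $w$ along homotopic paths gives equal labels. A null-homotopic empty triangle $ijk$ would therefore give $X_{wjk}=X_{wk}$, a contradiction.

Conversely, suppose that no empty triangle is null-homotopic. Let $H$ consist of $n$ disjoint copies of the 1-skeleton of the universal cover of $K$, with all weights $\epsilon$. Color each vertex by its image in $K$.

We assign each viewpoint $w$ a vertex $x(w)$ of color $\ell(w)$, choosing $x(1)$ arbitrarily. Suppose that $w$ ends in $i$. If $j$ is adjacent to $i$ in $K$, let $x(wj)$ be the unique neighbor of $x(w)$ of color $j$. For the other players $j\neq i$, choose the vertices $x(wj)$ in distinct copies that do not contain $x(w)$.

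A triangle of $K$ lifts to a closed loop iff it is null-homotopic, which by assumption happens iff it spans a face. So $x(w)$ and the vertices $x(wj)$ induce a copy of $H_i$. Also, no $x(wj)$ has a neighbor of color $i$ other than $x(w)$. By S1 and S2, the labels $t_w=\xi_{x(w)}$ satisfy (1). ∎

For example, suppose that each of three players thinks that her signal is slightly correlated with each of the other two, but that those two are independent of each other. Then $K$ is a hollow triangle, and ambiguity explains these beliefs. If we add a fourth player who forms a face with each pair, the triangle becomes contractible, and no explanation exists.

We now use the Novikov–Boone theorem in the following form (see Rotman 1995, Chapter 12). There is a finitely presented group $\Gamma$ for which the set of words that represent the identity $e$ is complete among recursively enumerable sets.

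**Corollary 4.3.** *If the number of players is part of the input, explainability is undecidable for irreducible full-support targets in which each player has two types.*

**Proof.** Given a word $\gamma$, add to the presentation of $\Gamma$ a generator $z$ and the relation $z=\gamma$. Triangulate the presentation complex so that each generator is a 3-cycle and each face has a vertex inside a relator disc. Then the cycle $z$ spans no face.

Insert a midpoint in every edge outside $z$, and replace each face by the cone over its subdivided boundary. Call the result $K$. Any 3-cycle through a cone point spans a face, and the only other 3-cycle is $z$. So $z$ is the only empty triangle, and $M_K$ is explainable iff $\gamma\ne e$ in $\Gamma$. ∎

### 4.3 Three players suffice

We now fix the number of players and encode the group in the types instead.

**Theorem 4.4.** *For every fixed $n\ge3$, the set of explainable irreducible targets is complete among complements of recursively enumerable sets. In particular, it is undecidable. Satisfiability with a common prior, and hence validity in all structures with a common prior, is also undecidable for every fixed $n\ge 3$.*

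**Proof.** The upper bound follows from Lemma 2.2(a) and Proposition 2.3. By Proposition 2.3, the last claim follows from the first. It remains to compute, from a word $\gamma$, a reduced irreducible target $M_\gamma$ that is explainable iff $\gamma\neq e$ in $\Gamma$.

Fix a finite set $S\subseteq\Gamma$ that contains $e$, the generators, and the values of all prefixes of the relators, and is closed under inverses. Suppose that maps $L_s$, for $s\in S$, take some set to itself and satisfy
$$L_e=\mathrm{id},\qquad L_qL_r=L_{rq}\quad\text{whenever }r,q,rq\in S. \tag{5}$$
Then $L_{s^{-1}}$ is the inverse of $L_s$, and each relator acts trivially, by induction on its prefixes. So $L_{s_m}\cdots L_{s_1}=\mathrm{id}$ whenever $s_1\cdots s_m=e$.

Write $\gamma=s_1\cdots s_m$ with each $s_k\in S$. Let $s\mapsto s^+$ be a cyclic ordering of $S$.

**The graph.** For each $g\in\Gamma$, the graph $H$ has vertices $x_g$ and $u_g$ of color 1, vertices $y_g$ and $v_g$ of color 2, and a vertex $z_g$ of color 3. It has the paths
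$$x_g - z_g - v_g - u_g,$$
whose edges have weight $1/2$ and so correlation $\rho=1/4$. For each $g\in\Gamma$ and $q\in S$, it also has an edge from $x_g$ to $y_{gq}$. If $q$ is the $k$th element of $S$, this edge has weight $2^{-k-1}$ and so correlation $\rho_q=4^{-k-1}$. Left multiplication by $\Gamma$ preserves $H$.

Each $\rho_q$ exceeds the sum of the smaller ones. So there are Borel functions $d_q:\mathbb R\to\{\pm1\}$ such that $d_q(\sum_r\rho_r\eta_r)=\eta_q$ for every $\eta\in\{\pm1\}^S$.

**The target.** A type will consist of a *mode* and an assignment of signs to the mode's *window*, which is a finite set of vertices of its owner's color. The modes are listed below. Here $s$ ranges over $S$, the set $S^k$ consists of the products of $k$ elements of $S$, and $o$ is an extra vertex of color 3.

| Mode | Owner | Window | Listed successors |
|---|---|---|---|
| $\mathsf A_s$ | 3 | $z_e$ | $\mathsf B_s$, $\mathsf C_s$ |
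| $\mathsf B_s$ | 1 | $x_e$ | $\mathsf A_{s^+}$ |
| $\mathsf C_s$ | 2 | $v_e$, and $y_g$ for $g\in S^3$ | $\mathsf D_s$, $\mathsf A_e$ |
| $\mathsf D_s$ | 1 | $u_e$, and $x_g$ for $g\in S^2$ | $\mathsf F$, $\mathsf A_e$ (shifted) |
| $\mathsf F$ | 2 | $v_e$, and $y_g$ for $g\in S$ | $\mathsf G$, $\mathsf A_e$ |
| $\mathsf G$ | 1 | $u_e$, $x_e$ | $\mathsf T$, if the counter is $m$ |
| $\mathsf T$ | 3 | $o$ | none |
| $\mathsf I$ | 1 | $u_e$ | $\mathsf J$ |
| $\mathsf J$ | 2 | $v_e$ | $\mathsf A_e$ |
| $\mathsf O_j$ ($j\in N$) | $j$ | empty | $\mathsf I$, if $j=3$ |

Each mode has one successor for each player $j$ other than its owner. This is the listed successor owned by $j$, or $\mathsf O_j$ if there is none. In the shifted step from $\mathsf D_s$ to $\mathsf A_e$, the successor's window is placed at $z_s$ rather than $z_e$.

All modes except $\mathsf T$ and the $\mathsf O_j$ also carry a counter in $\{0,\dots,m,*\}$. It is 0 at $\mathsf I$, and changes only in the shifted step from $\mathsf D_s$. There it goes from $k$ to $k+1$ if $k<m$ and $s=s_{k+1}$, and otherwise to $*$. We keep only the modes, with their counters, that are reachable from $\mathsf O_3$.

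Intuitively, the loop through $\mathsf A$ and $\mathsf B$ selects a generator. The modes $\mathsf C$ through $\mathsf G$ check the group relations at the current element, and the shifted step moves to the next element. The modes $\mathsf I$ and $\mathsf T$ make incompatible claims about the start and the end of $\gamma$.

The *local graph* of a mode is the subgraph of $H$ induced by its window and the windows of its successors. For $\mathsf G$ with counter $m$, we join $o$ to $u_e$ with weight $1/2$. For $\mathsf T$, the local graph is the single vertex $o$. A type is certain that the other players' modes are the successors of its own. Its belief about their signs is the law given by the local graph, conditioned on its own signs. This defines a table $p$.

The states of $M_\gamma$ are the profiles $(a_1,\dots,a_n)$ of types with $p_{a_i}(a_{-i})>0$ for some $i$. Player $i$ observes $a_i$ and has belief $p_{a_i}$. Each type is named by a primitive proposition, so $M_\gamma$ is reduced.

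Every mode leads to $\mathsf O_3$, which has a single type. By S1, the signs on each window are uniformly distributed, so if all the types of a mode are reachable, then so are all the types of its successors. Hence $M_\gamma$ is irreducible. The local graphs come from a fixed finite list that does not depend on $\gamma$, so $M_\gamma$ is computable from $\gamma$.

**If $\gamma\ne e$, there is a realization.** Add $o$ to $H$, joined to $u_\gamma$ with weight $1/2$, and draw signs on this graph. Give the viewpoint $1$ the mode $\mathsf O_1$, and give each viewpoint $wj$ the $j$-successor of the mode of $w$.

We also give each viewpoint a *position* in $\Gamma$. The position starts at $e$, is reset to $e$ on entering $\mathsf I$, and is multiplied on the right by $s$ in the shifted step from $\mathsf D_s$. Otherwise it is unchanged. Thus, when the counter is $k\ne *$, the position is $s_1\cdots s_k$.

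Let $t_w$ consist of the mode of $w$ and the signs on its window, translated on the left by the position. For $\mathsf T$, we use the sign of $o$. The translated windows of $w$ and its successors induce a copy of the local graph. This includes $\mathsf G$ with counter $m$, whose position is $\gamma$.

Inspection of the list shows that, for a mode owned by $i$, every neighbor in $H$ of color $i$ of a successor's window lies in the mode's own window. For instance, the successor $\mathsf F$ of $\mathsf D_s$ has neighbors $u_e$ and $x_g$, $g\in S^2$, of color 1, and the shifted successor has only $x_s$.

The added vertex $o$ could spoil this property only when player 3 has a successor window containing $u_\gamma$. Her only successor window containing a vertex $u_g$ is that of $\mathsf I$, which contains $u_e$. Since $\gamma\ne e$, this causes no problem. Now (1) follows from S1 and S2.

**If $\gamma=e$, there is no realization.** Suppose that there is one. By (1), modes follow the successor rule almost surely. Whatever the mode of the viewpoint $1$, the viewpoint $1212$ has mode $\mathsf O_2$. So $w^*=12123$ has mode $\mathsf O_3$, and all its extensions have nonrandom modes. We consider only these extensions.

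Write $x_g[w]$ for the sign that $t_w$ assigns to $x_g$, and similarly for the other vertices. By induction from $w^*$, the signs of each viewpoint are uniformly distributed. The signs of a viewpoint and its successors therefore have the joint law given by the local graph. So S3 gives their correlations. By (1), it also gives the conditional expectation of each successor sign given the information of the viewpoint's last player.

Let $w$ have mode $\mathsf A_s$, and put
$$Z=z_e[w],\qquad X=\rho^{-1}E_1Z,\qquad V=\rho^{-1}E_2Z,\qquad U=\rho^{-1}E_1V.$$
We call $X$ the *value* of $w$.

*Step 1: selecting a generator preserves the value.* We have $E_3\,x_e[w1]=\rho Z$, and $z_e[w13]$ has correlation $\rho$ with $x_e[w1]$. By Lemma 4.1, $z_e[w13]=Z$. Since $E_1\,z_e[w13]=\rho\,x_e[w1]$, we get $x_e[w1]=X$.

So $X$ is a sign, and $Z=\rho^{-1}E_3X$. In particular, the value determines $Z$, $V$, and $U$. Also, $w13$ has mode $\mathsf A_{s^+}$, with the same value and counter as $w$.

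*Step 2: the signs on the path are preserved.* The viewpoints $w2$, $w21$, $w212$, and $w2121$ have modes $\mathsf C_s$, $\mathsf D_s$, $\mathsf F$, and $\mathsf G$. The argument of Step 1, applied to the edge $z_ev_e$, gives $z_e[w23]=Z$, $v_e[w2]=V$, and $E_3V=\rho Z$. Applied to the edge $v_eu_e$, it gives $v_e[w212]=V$ and $u_e[w21]=U$.

Next, $z_e[w2123]$ and $u_e[w2121]$ each have correlation $\rho$ with $v_e[w212]=V$. By Lemma 4.1,
$$z_e[w2123]=Z,\qquad u_e[w2121]=U. \tag{6}$$

In the local graph at $w2$, the sign $x_e[w21]$ has correlation $\rho$ with $z_e[w23]=Z$. In the local graph at $w212$, the sign $x_e[w2121]$ has correlation $\rho$ with $z_e[w2123]=Z$. Since $E_1Z=\rho X$, Lemma 4.1 gives
$$x_e[w21]=x_e[w2121]=X. \tag{7}$$

*Step 3: the group acts on the values.* For a sign $X'$ and $r\in S$, define
$$L_rX'=d_e\big(E_1\,d_r(E_2X')\big).$$
This definition does not refer to any viewpoint. Applying S3 at $w212$, $w21$, and $w2$, and using (7), we have, for $r\in S$,
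$$E_2X=\sum_q\rho_q\,y_q[w212],$$
$$E_1\,y_r[w212]=\sum_q\rho_q\,x_{rq^{-1}}[w21],$$
$$E_2\,x_r[w21]=\sum_q\rho_q\,y_{rq}[w2].$$
The first two equations give $L_rX=x_r[w21]$. In particular, $L_eX=X$ by (7). If $r,q,rq\in S$, the third equation and (7) give
$$d_q(E_2L_rX)=y_{rq}[w2]=d_{rq}(E_2X).$$
Hence $L_qL_rX=L_{rq}X$.

The viewpoint $w213$ has mode $\mathsf A_e$. Because of the shift, $E_1\,z_e[w213]=\rho\,x_s[w21]$, so its value is $L_sX$. By Step 1, every value occurs in mode $\mathsf A_s$ for every $s$. So the set of values is closed under all the maps $L_s$, and these maps satisfy (5) on it.

*Step 4: the contradiction.* The viewpoint $w^*1$ has mode $\mathsf I$. Let $U_0=u_e[w^*1]$. Since $\mathsf O_3$ has an empty window, $E_3U_0=0$.

The viewpoint $w_0=w^*123$ has mode $\mathsf A_e$ and counter 0. Let $X_0$ be its value. We have $E_2\,z_e[w_0]=\rho\,v_e[w^*12]$ and $E_1\,v_e[w^*12]=\rho U_0$. So the sign $U$ determined by $X_0$ is $U_0$.

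Using Steps 1 and 3, select $s_1,\dots,s_m$ in turn, taking the shifted step each time. We reach a viewpoint $w$ with mode $\mathsf A_e$, counter $m$, and value $L_{s_m}\cdots L_{s_1}X_0$. This value is $X_0$, because $\gamma=e$. By (6), $u_e[w2121]=U_0$.

But $w2121$ has mode $\mathsf G$ and counter $m$. So the $\mathcal F_3$-measurable sign $o[w21213]$ has correlation $\rho$ with $U_0$. This contradicts $E_3U_0=0$. ∎

## 5 Discussion

We have seen that a common prior restricts beliefs even when the players can misunderstand one another at every order. For finite irreducible structures with two players, the restriction is that they agree on how informative their opinions are about each other. With three players, it is rich enough to encode the word problem for groups.

There is still a characterization in terms of trade, for any number of players. Each integrand in (2) is a bet that is fair from one viewpoint, with a stake that depends on the information of that viewpoint's last player. By Lemma 2.2, Proposition 2.3, and the separating hyperplane theorem, a reduced irreducible target is unexplainable iff some finite linear combination of these bets has a positive payoff under every assignment of labels. This is the analogue of the no-trade characterizations of ordinary common priors. Theorem 4.4 shows that, for $n\ge3$, there is no computable bound on the length of the viewpoints that such a combination must use.

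We have kept the information partitions unambiguous, and some assumption of this kind is needed. Suppose that each viewpoint could also attribute its own partition to its last player. We could then draw the labels recursively from any table, and let the viewpoint $w$ credit that player with observing only $t_w$. The analogue of (1) would always hold.

Several questions remain. Our two-player characterization assumes irreducibility or full support, and we do not know whether explainability is decidable for all two-player targets. The targets in Theorem 4.4 do not have full support, while those in Corollary 4.3 have unboundedly many players, so the case of three players with full support is open. Finally, although the formulas valid under a common prior form an undecidable set for $n\ge3$, we do not know whether they have a recursive axiomatization.
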